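# RELEASING PREDICTED PROBABILITIES: A SHORT PROOF OF THE SHARP DISCLOSURE LIMIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Randomizing a forecast limits what it discloses but makes it less accurate. For binary forecasts with log-loss regret at most $\epsilon$, Anonymous (2027) showed that the best common worst-case bound on output regret and excess disclosure is $(1+o(1))(\epsilon/12)^{1/3}$. We give a short, self-contained proof. For the upper bound, a slight change of decoder reduces the prediction analysis to the sign of one second derivative, and an explicit reference point controls disclosure. For the lower bound, a coupling turns any release into a random step function, whose error follows from the variance of an arithmetic progression. The proof uses no asymptotic expansions, conditional medians, or anti-concentration inequalities. It also places the optimal value between $(\epsilon/12)^{1/3}-2\epsilon^{4/9}$ and $(\epsilon/12)^{1/3}+\epsilon$ for every $0<\epsilon<1$.

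## 1 INTRODUCTION

A predicted probability can carry information that has nothing to do with the outcome it predicts. Even a very small error can encode a sensitive attribute. Noise hides such errors, and the question is how much accuracy it must cost.

Anonymous (2027, Theorem 2) answers this question for binary log loss, including the leading constant. The upper bound there adds uniform noise to the angle $\arcsin\sqrt q$ of a forecast $q$. Its analysis combines a uniform asymptotic estimate for exact forecasts, a bound on the effect of forecast error, and a lemma on conditional medians. The lower bound compares an averaged error distribution with its translates, applies an anti-concentration inequality, integrates the tails, and takes two successive limits.

We keep the noise and shorten the analysis with three observations.

1. **Prediction.** Moving the noisy angle off the real axis by one standard deviation of the noise gives a decoder with a simple property: its expected loss exceeds that of the forecast by at most a fixed amount, for every forecast and each label. This covers inexact forecasts and forecasts near zero or one at the same time.
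2. **Disclosure.** Given the true probability, the intervals of acceptable reference angles for different forecasts intersect pairwise. They therefore share a point.
3. **Lower bound.** If disclosure is small, the outputs for a row of nearby forecasts can be coupled so that they rarely change. A sequence that rarely changes cannot closely track an arithmetic progression.

Beyond elementary calculus and probability, we use only Jensen's inequality and Euler's product for the sine. Section 3 contains the entire proof.

## 2 PREDICTION AND DISCLOSURE

### 2.1 Populations, channels, and decoders

We use the model of Anonymous (2027). All spaces are standard Borel, all maps are measurable, and logarithms are natural. A *population* is a joint law of a record $X$, a label $Y\in\{0,1\}$, and an attribute $S$, together with a *forecast* $\widehat Q\in[0,1]$ that is a function of $X$. Its *posterior* is $Q^\star=P(Y=1\mid X)$. Write

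$$\mathrm{kl}(p\|q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}\in[0,\infty],$$

and let $\mathcal E_\epsilon$ consist of the populations with $\mathbb E\,\mathrm{kl}(Q^\star\|\widehat Q)\le\epsilon$.

A *channel* $K$ assigns to each $q\in[0,1]$ a law $K_q$ on an output space. Given $(X,Y,S)$, the *release* $R$ has law $K_{\widehat Q}$. A *decoder* $d$ converts it into a prediction $d(R)\in[0,1]$.

### 2.2 The two costs

For a payoff $u$ with values in $[0,1]$, the value of an observation $W$ is $V_u(S;W)=\sup_g\mathbb E\,u(S,g(W))$, where $g$ is a decision rule. The worst-case *output regret* and *excess disclosure* are

$$U_\epsilon(K,d)=\sup_{\mathcal E_\epsilon}\mathbb E\,\mathrm{kl}(Q^\star\|d(R)),\qquad L_\epsilon(K)=\sup_{\mathcal E_\epsilon,\,u}\big[V_u(S;R)-V_u(S;Q^\star)\big]_+ .$$

The second supremum covers all attributes and action spaces. We write $\mathrm{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$.

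## 3 A SHORT PROOF OF THE SHARP LIMIT

### 3.1 Minimax statement

Let $M_\epsilon=\inf_{K,d}\max\{U_\epsilon(K,d),L_\epsilon(K)\}$, with the infimum over all output spaces, channels, and decoders.

**Theorem 1** (Sharp tradeoff with explicit error)**.** *For every $0<\epsilon<1$,*

$$(\epsilon/12)^{1/3}-2\epsilon^{4/9}\ \le\ M_\epsilon\ \le\ (\epsilon/12)^{1/3}+\epsilon .$$

*In particular, $M_\epsilon=(1+o(1))(\epsilon/12)^{1/3}$ as $\epsilon\downarrow0$.*

The last assertion is Theorem 2 of Anonymous (2027). Sections 3.2 and 3.3 prove the upper bound, and Section 3.4 proves the lower bound.

### 3.2 Prediction after an imaginary shift

Fix $a>0$, let $Z$ be uniform on $[-a,a]$ and independent of $(X,Y,S)$, and put $b=a/\sqrt3$. With $\theta(q)=\arcsin\sqrt q$, define

$$R=\theta(\widehat Q)+Z,\qquad d(R)=\frac{\sin^2R+\sinh^2b}{1+2\sinh^2 b}=\frac{|\sin(R+\mathrm ib)|^2}{\cosh2b}. \tag{1}$$

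Then $0<d(R)<1$ and $1-d(R)=d(R+\pi/2)$. The choice of $b$ makes $\mathbb E(Z+\mathrm ib)^2=0$, so the shift offsets the variance of the noise.

**Lemma 2** (Logarithmic mean)**.** *For every real $t$, $\ \mathbb E\log|\sin(t+Z+\mathrm ib)|^2\ge\log\sin^2t$.*

*Proof.* We first treat a single linear factor. For real $x\neq0$, let

$$H(x)=\mathbb E\log\Big|\frac{x+Z+\mathrm ib}{x}\Big|^2=\frac1{2a}\int_{x-a}^{x+a}\log(z^2+b^2)\,dz-\log x^2 .$$

Since $a^2=3b^2$, the positive product $A=((x+a)^2+b^2)((x-a)^2+b^2)$ equals $x^4-4b^2x^2+16b^4$, and

$$H''(x)=\frac1a\left[\frac{x+a}{(x+a)^2+b^2}-\frac{x-a}{(x-a)^2+b^2}\right]+\frac2{x^2}=\frac{2(4b^2-x^2)}{A}+\frac2{x^2}=\frac{32b^4}{x^2A}>0 .$$

A convex function on $(0,\infty)$ that tends to zero at infinity is nonnegative. As $H$ is even, $H\ge0$.

Now assume $\sin t\ne0$, since otherwise the claim is trivial. Euler's product $\sin z=z\prod_{n\ge1}(1-z^2/(n\pi)^2)$ converges uniformly on compact subsets of $\mathbb C$. Hence

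$$\frac{\sin(t+Z+\mathrm ib)}{\sin t}=\lim_{k\to\infty}\prod_{|n|\le k}\frac{t+n\pi+Z+\mathrm ib}{t+n\pi}$$

uniformly in $Z\in[-a,a]$. The limit is bounded away from zero, so the logarithms of the squared moduli also converge uniformly. Taking expectations shows that the two sides of the lemma differ by $\sum_{n\in\mathbb Z}H(t+n\pi)\ge0$. ∎

Apply the lemma at $t=\theta(\widehat Q)$ and at $t=\theta(\widehat Q)+\pi/2$. Since $\cosh2b\le e^{2b^2}$,

$$\mathbb E[\log d(R)\mid X]\ge\log\widehat Q-2b^2,\qquad \mathbb E[\log(1-d(R))\mid X]\ge\log(1-\widehat Q)-2b^2 .$$

Weighting by $Q^\star$ and $1-Q^\star$ gives $\mathbb E[\mathrm{kl}(Q^\star\|d(R))\mid X]\le\mathrm{kl}(Q^\star\|\widehat Q)+2b^2$. Therefore

$$U_\epsilon(K,d)\le\epsilon+2b^2. \tag{2}$$

### 3.3 Disclosure from a common reference angle

A recipient who knows $Q^\star$ can imitate the release by adding noise to an angle $m(Q^\star)$. The obvious choice $m=\theta$ loses a factor of $\sqrt2$ at $Q^\star=0$. The next lemma supplies a choice that loses nothing.

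**Lemma 3** (Reference angle)**.** *There is a measurable $m:[0,1]\to\mathbb R$ such that, for all $p,q\in[0,1]$,*

$$|\theta(q)-m(p)|\le\rho(p,q):=\frac{\mathrm{kl}(p\|q)+\epsilon}{\sqrt{8\epsilon}} .$$

*Proof.* Take $q,q'\in(0,1)$ and put $\Delta=\theta(q)-\theta(q')$. Write $p_1=p$ and $p_0=1-p$, and likewise for $q$ and $q'$. Then $\sum_y\sqrt{q_yq'_y}=\cos\Delta\le e^{-\Delta^2/2}$, because $|\Delta|<\pi/2$. By Jensen's inequality,

$$\mathrm{kl}(p\|q)+\mathrm{kl}(p\|q')=-2\sum_{y:\,p_y>0}p_y\log\frac{\sqrt{q_yq'_y}}{p_y}\ge-2\log\cos\Delta\ge\Delta^2 . \tag{3}$$

Thus $\rho(p,q)+\rho(p,q')\ge(\Delta^2+2\epsilon)/\sqrt{8\epsilon}\ge\Delta$, that is,

$$\theta(q)-\rho(p,q)\le\theta(q')+\rho(p,q').$$

Let $m(p)$ be the supremum of the left side over $q\in(0,1)$. It lies between every left side and every right side. This proves the claim for $0<q<1$, and the endpoints follow by taking limits in $q$. As a supremum of continuous functions of $p$, the function $m$ is lower semicontinuous and hence measurable. ∎

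Fix a population in $\mathcal E_\epsilon$, a payoff $u$, and a rule $g$. For each $s$, the moving average $x\mapsto\frac1{2a}\int_{x-a}^{x+a}u(s,g(z))\,dz$ is $1/(2a)$-Lipschitz, because $0\le u\le1$. Lemma 3 therefore gives

$$\mathbb E\,u(S,g(R))\le\mathbb E\,u\big(S,g(m(Q^\star)+Z)\big)+\frac{\mathbb E\,\rho(Q^\star,\widehat Q)}{2a}\le V_u(S;Q^\star)+\frac{\sqrt{\epsilon/2}}{2a}.$$

In the last step we conditioned on $Z$, which leaves a rule based on $Q^\star$ alone. Hence

$$L_\epsilon(K)\le\sqrt{\frac{\epsilon}{8a^2}}=\sqrt{\frac{\epsilon}{12\cdot2b^2}} . \tag{4}$$

Choose $a$ so that $2b^2=(\epsilon/12)^{1/3}$. Then (2) and (4) give the upper bound in Theorem 1.

### 3.4 Why every release behaves like a step function

**Lemma 4** (Tracking a progression)**.** *Let $q_1,\dots,q_N$ be an arithmetic progression with step $h$. Let $D_1,\dots,D_N$ be random variables in $[0,1]$ whose consecutive laws are within total variation $\delta$. Then*

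$$\frac1N\sum_{j=1}^N\mathbb E(D_j-q_j)^2\ge\frac{h^2}{12}\left[\frac1{(\delta+1/N)^2}-1\right].$$

*Proof.* Only the marginal laws matter, so we may choose the joint law. Let $f_j$ be the density of $D_j$ with respect to the sum of the $N$ laws, and draw $D_1$ from $f_1$. Given $D_j=x$, set $D_{j+1}=x$ with probability $\min\{1,f_{j+1}(x)/f_j(x)\}$. Otherwise, draw it from the density proportional to $(f_{j+1}-f_j)_+$. Then $D_{j+1}$ has density $\min\{f_j,f_{j+1}\}+(f_{j+1}-f_j)_+=f_{j+1}$, and $P(D_{j+1}\ne D_j)\le\delta$.

The sequence splits into $J$ maximal constant runs, of lengths $\ell_1,\dots,\ell_J$, with $\mathbb EJ\le1+N\delta$. On a run of length $\ell$, the best constant is the mean of the corresponding $q_j$, and its total squared error is $h^2(\ell^3-\ell)/12$. By convexity of the cube,

$$\sum_{j=1}^N(D_j-q_j)^2\ge\frac{h^2}{12}\sum_{k=1}^J(\ell_k^3-\ell_k)\ge\frac{h^2}{12}\left[\frac{N^3}{J^2}-N\right].$$

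Take expectations, use $\mathbb EJ^{-2}\ge(\mathbb EJ)^{-2}$, and divide by $N$. ∎

Now fix any channel and decoder, and write $U=U_\epsilon(K,d)$ and $L=L_\epsilon(K)$. For $0<r<1$, let $I$ be the closed interval of length $r$ centered at $1/2$. We have $4s(1-s)\le1$ everywhere and $4s(1-s)\ge1-r^2$ on $I$. For $p\in I$, the identity $\mathrm{kl}(p\|q)=\int_p^q\frac{s-p}{s(1-s)}\,ds$ thus yields

$$\mathrm{kl}(p\|q)\ge2(p-q)^2\quad(q\in[0,1]),\qquad \mathrm{kl}(p\|q)\le\frac{2(p-q)^2}{1-r^2}\quad(q\in I). \tag{5}$$

Set $h=\sqrt{2\epsilon(1-r^2)}$ and $N=\lceil r/h\rceil$. Since $(N-1)h<r$, the interval $I$ contains a progression $q_1,\dots,q_N$ with step $h$. We test the release on two kinds of population.

*A hidden bit.* For $j<N$, let $X=S$ be a fair bit, let $\widehat Q=q_{j+S}$, and let $Y$ be independent of $S$ with mean $(q_j+q_{j+1})/2$. By (5), the input regret is at most $2(h/2)^2/(1-r^2)=\epsilon$. The best probability of guessing $S$ is $\frac12$ from the constant posterior and $\frac12+\frac12\mathrm{TV}(K_{q_j},K_{q_{j+1}})$ from the release. Thus $\mathrm{TV}(K_{q_j},K_{q_{j+1}})\le2L$.

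*Exact forecasts.* Let $X=\widehat Q=Q^\star$ be uniform on $\{q_1,\dots,q_N\}$, so that the input regret is zero. Let $D_j$ have the law of $d(R)$ given $\widehat Q=q_j$. Applying $d$ cannot increase total variation, so Lemma 4 applies with $\delta=2L$. With (5), it gives

$$U\ge\frac2N\sum_{j=1}^N\mathbb E(D_j-q_j)^2\ge\frac{h^2}{6\,(2L+1/N)^2}-\frac{h^2}6 .$$

Here $h^2/6=(1-r^2)\epsilon/3\le\epsilon$ and $1/N\le h/r\le2\sqrt\epsilon/r$. Consequently,

$$(U+\epsilon)\left(L+\frac{\sqrt\epsilon}{r}\right)^2\ge(1-r^2)\frac{\epsilon}{12}. \tag{6}$$

Take $r=\epsilon^{1/18}$, so that $\sqrt\epsilon/r=\epsilon^{4/9}\ge\epsilon$. The left side of (6) is at most $(\max\{U,L\}+\epsilon^{4/9})^3$, whence

$$\max\{U,L\}+\epsilon^{4/9}\ge(1-\epsilon^{1/9})(\epsilon/12)^{1/3}\ge(\epsilon/12)^{1/3}-\epsilon^{4/9}.$$

This completes the proof of Theorem 1. ∎

## 4 RELATED WORK

**The sharp tradeoff.** The problem, its asymptotic value, and the uniform angular channel are due to Anonymous (2027), whose proof is the only earlier one known to us. We also take two ideas from that paper: imitating the release from the posterior, and testing a channel on both hidden bits and exact forecasts. The imitation argument goes back to the comparison of experiments (Le Cam, 1964). Our decoder (1) is theirs with the smoothing constant $a^2/3$ replaced by $\sinh^2(a/\sqrt3)$. The constants differ by $O(a^4)$, and the replacement makes Euler's product produce exactly the factors needed in Lemma 2.

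**Optimal noise, coupling, and quantization.** Geng et al. (2019) find the best symmetric, monotone additive noise under a total variation constraint. Awan & Ramasethu (2024) prove the anti-concentration inequality used in the original lower bound. Lemma 4 instead combines two familiar tools. One is maximal coupling of consecutive distributions, used to limit switching in online learning (Geulen et al., 2010; Sherman & Koren, 2021). The other is the cell-by-cell calculation of quantization error, the classical source of the constant $1/12$ (Bennett, 1948; Gray & Neuhoff, 1998). Lower bounds for replicable algorithms similarly fix the randomness and locate a change in the output (Impagliazzo et al., 2022).

**Elementary inequalities.** The first inequality in (3) is the variational bound for Rényi divergence of order $1/2$ (van Erven & Harremoës, 2014). The supremum in Lemma 3 is the device used in the extension theorem of McShane (1934). The inequality $H\ge0$ is related to the digamma bound $\psi(x+1)<\frac12\log(x^2+x+\frac13)$ for $x>0$ (see Yang, 2014, equation (4.4)). Integrating that bound over a unit interval gives $H(x)\ge0$ when $a=1/2$ and $x\ge1$. Section 3 assumes none of these results.

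## 5 DISCUSSION

Table 1 lists what the proof replaces. The comparison uses the account in Section 3 of Anonymous (2027). The appendices containing the details were not available to us, and they may share elementary ingredients with our proof, such as (3).

Table 1: Steps of the original proof and their replacements.

| Step | Anonymous (2027) | This paper |
|---|---|---|
| Prediction | Uniform asymptotic bound for exact forecasts, plus a lower-order term for forecast error (Appendix A.6) | One inequality valid for every forecast and noise width (Lemma 2) |
| Disclosure | Deviation from a conditional median that depends on the population (Lemma A4) | One supremum that serves all populations (Lemma 3) |
| Lower bound | Translates of an averaged error law, anti-concentration, tail integration, and two limits (Lemma A3, Appendix A.4) | Counting constant runs in a finite sequence (Lemma 4) |

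Two extensions need no further argument. First, the proof of (6) measures prediction regret on a single population that depends on neither the channel nor the decoder. Theorem 1 therefore remains true when the decoder may depend on the population, which recovers the conclusion of Corollary A8 in the original paper. Second, for fixed $\lambda>0$, inequalities (2), (4), and (6) show that the optimal value of $\max\{U,\lambda L\}$ is $(1+o(1))(\lambda^2\epsilon/12)^{1/3}$.

We do not claim that the error terms in Theorem 1 are optimal. The original paper's separate results on categorical forecasts and repeated releases are outside our scope.

## 6 CONCLUSION

The sharp binary tradeoff follows from three elementary lemmas. Uniform angular noise with the decoder (1) adds at most $2b^2$ to the regret and has excess disclosure at most $\sqrt{\epsilon/(24b^2)}$. Conversely, any release that hides small forecast differences can be coupled into a step function with few steps on average. The squared error of those steps accounts for the constant $1/12$.
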